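# Certifying Item Fairness from User Averages in Large-Scale Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair matrix factorisation method fiADMM scales because its users interact only through one short vector, their average latent factor. It comes with no guarantee on item exposure. We ask how long such an average must be before a guarantee becomes possible, allowing any $p$ statistics and unlimited computation. We answer this with asymptotically sharp constants for $m$ items, Gaussian tastes and nearly orthogonal item factors.

For deterministic top-$K$ lists, the best quality compatible with a guaranteed Gini index $\varepsilon$ is a function $\Gamma(p/m,\varepsilon)$, which we identify and attain by matrix factorisation. If $p=o(m)$, the fraction of optimal quality retained is at most $\varepsilon$ itself. Full quality requires $p\ge(1-\varepsilon-o(1))m$. Stochastic lists obey a different law: with $p=m^{\kappa}$, the optimum is $\varepsilon+(1-\varepsilon)\sqrt\kappa$.

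**Keywords:** recommender systems; collaborative filtering; fairness; separability

## 1 Introduction

Equal exposure of items is a condition on the rankings of all users at once, whereas scalable training treats users one at a time. Togashi and Abe [1] reconcile the two by passing all dependence between users through an auxiliary variable $\mathbf s$, an average over users whose length is the latent dimension. Their method, fiADMM, lowers the Gini index of exposure in experiments. They explicitly give up fairness guarantees in return for feasibility.

It is natural to ask whether this exchange is forced. One could enlarge $\mathbf s$ to include the user Gramian, higher moments or learned features. Averaging the users' top-$K$ indicator vectors reveals the exposure exactly, but takes one coordinate per item. *How long must $\mathbf s$ be to guarantee a given Gini index at a given ranking quality?*

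This work determines the trade-off in a standard latent factor model. In this model fairness itself costs almost no quality, so the loss that we find is due to the length of $\mathbf s$. For deterministic lists, the optimal use of a short $\mathbf s$ is to tie items into bundles and count each bundle. No nonlinear or adaptively chosen statistics do better (Theorem 1). In particular, fiADMM needs a latent dimension proportional to the catalogue size to guarantee any Gini index bounded away from, and below, its normalised quality. We then show that randomising the lists makes a polynomially shorter $\mathbf s$ sufficient, and we find the exact exponent (Theorem 2).

## 2 Preliminary

### 2.1 Fair Implicit ADMM (fiADMM)

fiADMM adds the penalty $\frac{\lambda_f}{2}\|\widehat{\mathbf V}\mathbf s\|_2^2$ to the loss of implicit alternating least squares (iALS) [3]. Here $\widehat{\mathbf V}$ holds the learned item factors of a matrix factorisation (MF) model, and $\mathbf s$ is the average user factor.

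To serve a new population $\nu$ of users $x$, the method fixes $\widehat{\mathbf V}$ and solves
$$
\min_{u(\cdot)}\ \mathbb E_\nu\,\ell(x,u(x))+\frac{\lambda}{2}\big\|\widehat{\mathbf V}\,\mathbb E_\nu u\big\|_2^2 .\tag{1}
$$
The function $\ell(x,\cdot)$ is the strongly convex quadratic iALS loss of the user's feedback row, and $\lambda$ is $\lambda_f$ divided by the number of users. The minimiser is characterised by
$$
u(x)=\arg\min_u\big\{\ell(x,u)+\lambda\langle\widehat{\mathbf V}\mathbf s,\widehat{\mathbf V}u\rangle\big\},\qquad \mathbf s=\mathbb E_\nu u.\tag{2}
$$
Each user receives the $K$ items with the largest entries of $\widehat{\mathbf V}u(x)$. The population enters Eq. (2) only through $\mathbf s$.

### 2.2 Guarantee Issue in Scalable Fair Ranking

The theorems for fiADMM and its successor exADMM [2] concern convergence of the optimiser and do not bound exposure. Methods that provably optimise exposure objectives maintain the exposure of every item [4, 5]. Other work studies what low-dimensional or score-based rankings can express [6, 7]. Our impossibility results place no restriction on how a ranking is produced.

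The dimension of the messages needed to verify an allocation is a classical topic in economics [8, 9]. The closest quantitative result that we know is by Cummings et al. [10]. They show that coordinating a $\rho$-approximate matching to $m$ goods requires a broadcast of $\Omega(m/\rho^4)$ bits in the worst case. A bound on bits does not limit exact real averages, and that bound does not give a sharp trade-off. Certifying a conclusion by comparing averages with those of a Gaussian is also the idea behind testable learning [11].

For our question, the available tool is Richter's theorem [12]: *the integrals of $n$ integrable functions under a probability measure are reproduced by a probability measure with at most $n+1$ atoms.* Hence $p$ averages cannot exclude that only $K(p+1)$ items are exposed. This argument says nothing once $p\ge m/K$. We show that quality remains limited until $p$ is of order $m$.

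Our main tool is a discrete form of Eldan's stochastic localisation, as used for low-entropy decompositions in [13]. Steering the process so that it conserves a test function is due to Eldan, Koehler and Zeitouni [14]. Freezing coordinates at a threshold follows Lovett and Meka [15]. Our constructions use capacity prices [16] and the Carl–Pajor bound on sections of convex hulls [17].

## 3 Proposed Framework

### 3.1 Problem Setting

**Users and policies.** Let $\mathbf V\in\mathbb R^{m\times d}$ have unit rows $v_1,\dots,v_m$. A user is a taste vector $x\in\mathbb R^d$, whose preference for item $j$ is $g_j=\langle v_j,x\rangle$. A *population* is a probability measure on $\mathbb R^d$. The reference population is $\mu=\mathcal N(0,\mathbf I)$.

A *policy* is a measurable map $z:\mathbb R^d\to[0,1]^m$ with $\sum_jz_j=K$, where $z_j(x)$ is the probability that user $x$ is shown item $j$. It is *deterministic* if its values lie in $\{0,1\}^m$. With $\tau=\sqrt{2\log m}$, its *quality* is
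$$
Q(z)=\frac{\mathbb E_\mu\langle\mathbf Vx,z(x)\rangle}{K\tau}.
$$
We have $Q\le1$ because $\mathbb E_\mu\max_jg_j\le\tau$. A policy that ignores tastes has $Q=0$.

**Exposure.** The exposure vector under $\nu$ is $o=\mathbb E_\nu z$. We use the usual normalisation
$$
\mathrm{Gini}(o)=\frac1{2mK}\sum_{j,l}|o_j-o_l|.
$$
This function is convex and $(1/K)$-Lipschitz in the $\ell_1$ norm.

For a random variable $F\ge0$ of mean one, put $\mathrm{Gini}(F)=\frac12\mathbb E|F-F'|$, where primes denote independent copies. The two definitions agree for $F=mo_J/K$ with $J$ a uniform item. For every event $S$,
$$
\mathrm{Gini}(F)\ \ge\ \mathbb E\big[(F-F')1_S(1-1_{S'})\big]=\mathbb E[F1_S]-\Pr(S).\tag{3}
$$

**Certificates.** A *statistic* is any $\mu$-integrable map $\phi:\mathbb R^d\to\mathbb R^p$. It may depend on $\mathbf V$ and $z$. Its coupling variable is $\mathbf s=\mathbb E_\mu\phi$. A population $\nu$ is a *twin* if $\mathbb E_\nu\phi=\mathbf s$. The *certified Gini index* is
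$$
\overline G(z,\phi)=\sup_{\nu\text{ twin}}\mathrm{Gini}(\mathbb E_\nu z).
$$
This is the best bound that can be deduced from $\mathbf s$. It limits three kinds of guarantee.

1. A regulariser that depends on the users only through $\mathbf s$ has the same value on all twins.
2. For fiADMM, let the feedback row be any measurable function of $x$, and take $\phi=u$. By Eq. (2), the solution for $\mu$ is also the solution for every twin. Solving Eq. (1) again on a twin changes no list.
3. Suppose that a deterministic algorithm reads the population through $p$ exact averages, chosen adaptively. Let $\phi$ collect its queries on $\mu$. On a twin it receives the same answers, and so returns the same policy.

**Assumption A.** As $m\to\infty$, we have $\log K=o(\log m)$ and
$$
c:=\max_{j\ne l}|\langle v_j,v_l\rangle|\to0,\qquad D^2:=\max_{|A|=K}\Big\|\sum_{j\in A}v_j\Big\|_2^2=o(K\log m).
$$

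For independent uniform unit vectors, sub-Gaussian tails and a union bound give $c=O(\sqrt{\log m/d})$ and $D^2=O(K+K^2\log m/d)$ with high probability. Both displayed conditions therefore hold when $d/(K+\log m)\to\infty$. In particular, $K$ and $d$ may be polylogarithmic in $m$.

### 3.2 Trade-off Function

For $\theta>0$ and $\varepsilon\in[0,1]$, define
$$
\Gamma(\theta,\varepsilon)=\sup\Big\{\mathbb E\frac F{\sqrt B}\ :\ \mathbb EF=1,\ \ \mathrm{Gini}(F)\le\varepsilon,\ \ \mathbb E\frac1B\le\theta\Big\}.\tag{4}
$$
The supremum is over finitely supported pairs with $F\ge0$ and $B\in\{1,2,\dots,\infty\}$. Set $\Gamma(0,\varepsilon)=\varepsilon$. One should read $F$ as the relative exposure of a random item and $B$ as the size of its bundle.

Let $\psi$ interpolate linearly between the points $(1/b,1/\sqrt b)$ for $b=1,2,\dots$, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. Thus $\psi(\theta)\le\sqrt\theta$.

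**Lemma 1.** *The function $\Gamma$ is continuous, nondecreasing in each argument and at most $1$. It satisfies*
$$
\varepsilon+(1-\varepsilon)\psi(\theta)\le\Gamma(\theta,\varepsilon)\le\varepsilon+\psi(\theta).
$$
*Moreover, $\Gamma(\theta,\varepsilon)=1$ if and only if $\theta+\varepsilon\ge1$.*

### 3.3 Analysis of Deterministic Rankings

**Theorem 1.** *Suppose that Assumption A holds. Fix $\theta,\varepsilon\in[0,1]$ and $\delta>0$.*

*(a) There is a constant $C=C(\theta,\varepsilon,\delta)$ with the following property. If $p\le(\theta+o(1))m$ and $m$ is large, then for every deterministic policy with $Q(z)\ge\Gamma(\theta,\varepsilon)+\delta$ and every statistic of length $p$, some twin $\nu$ satisfies*
$$
\mathrm{Gini}(\mathbb E_\nu z)>\varepsilon,\qquad \mathrm{KL}(\nu\|\mu)\le CK.
$$

*(b) If $K\to\infty$ and $m$ is large, there are an MF model of dimension $d+1$ and a statistic of length at most $(\theta+\delta)m$ such that the top-$K$ policy $z$ of the model satisfies*
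$$
\overline G(z,\phi)\le\varepsilon+\delta,\qquad Q(z)\ge\Gamma(\theta,\varepsilon)-\delta.
$$

*Proof of Theorem 1.* We begin with part (a). The first lemma splits $\mu$ into twins, within each of which the lists lie near a subspace of dimension about $p$. We write $\mathbf E$ and $\mathbf P$ for expectation and probability over the choice of twin.

**Lemma 2.** *Let $z$ be deterministic, let $\phi$ have length $p$, and let $\eta,T>0$. There is a finitely supported random pair $(\nu,\Pi)$, consisting of a twin and an orthogonal projection of $\mathbb R^m$ of rank at most $p+1+\eta m$, such that*
$$
\mathbf E\,\nu=\mu,\qquad \mathbf E\,\mathrm{KL}(\nu\|\mu)\le TK,\qquad \mathbf E\,\mathbb E_\nu\|z-\Pi z\|_2^2\le K\sqrt{3/(\eta T)}.
$$

The second lemma shows that lists near a subspace are no better than lists made of bundles. For $\eta\in(0,1/2)$ and an orthogonal projection $\Pi$, define
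$$
b_j=\Big\lceil\frac{(1-2\eta)^2}{\Pi_{jj}}\Big\rceil,\qquad H_\Pi(z)=\sum_j\frac{z_j}{\sqrt{b_j}}+\frac{\|z-\Pi z\|_2^2}{\eta^2},
$$
with $b_j=\infty$ if $\Pi_{jj}=0$. Also define
$$
Y_\Pi(x)=\max_{|A|=K}\Big\{\sum_{j\in A}g_j-\tau H_\Pi(1_A)\Big\}.
$$

**Lemma 3.** *For fixed $\eta$, we have $\mathbb E_\mu Y_\Pi\le(\eta+o(1))K\tau$, uniformly in $\Pi$.*

Put $\theta'=(\theta+2\eta)/(1-2\eta)^2$. By Lemma 1, we can fix $\eta$ so small that
$$
\Gamma(\theta',\varepsilon)+2\eta\le\Gamma(\theta,\varepsilon)+\delta/4.\tag{5}
$$
Apply Lemma 2 with $T=3\eta^{-7}$, so that its last bound equals $K\eta^3$.

Talagrand's inequality [18] gives a coupling of $x\sim\mu$ and $x'\sim\nu$ with $\mathbb E\|x-x'\|_2^2\le2\,\mathrm{KL}(\nu\|\mu)$. The function $Y_\Pi$ is $D$-Lipschitz. Lemma 3, Jensen's inequality and Assumption A therefore give
$$
\mathbf E\,\mathbb E_\nu Y_\Pi\le\mathbf E\,\mathbb E_\mu Y_\Pi+D\sqrt{2TK}\le(\eta+o(1))K\tau.
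$$
For every $x$, we have $\langle\mathbf Vx,z(x)\rangle\le\tau H_\Pi(z(x))+Y_\Pi(x)$. Average this over $x\sim\nu$ and then over $(\nu,\Pi)$. With $o=\mathbb E_\nu z$, we obtain
$$
Q(z)\le\mathbf E\Big[\frac1K\sum_j\frac{o_j}{\sqrt{b_j}}\Big]+2\eta+o(1).\tag{6}
$$

Fix a value of $(\nu,\Pi)$. Let $J$ be a uniform item, and put $(F,B)=(mo_J/K,\,b_J)$. The bracket in Eq. (6) is $\mathbb E[F/\sqrt B]$. For large $m$,
$$
\mathbb E\frac1B\le\frac{\operatorname{tr}\Pi}{(1-2\eta)^2m}\le\theta'.
$$
Hence the bracket is at most $\Gamma(\theta',\varepsilon)$ when $\mathrm{Gini}(o)\le\varepsilon$, and it is always at most $1$.

Eqs. (5) and (6) now imply $\mathbf P(\mathrm{Gini}(o)>\varepsilon)\ge\delta/2$ for large $m$. By Markov's inequality, $\mathbf P(\mathrm{KL}(\nu\|\mu)>4TK/\delta)\le\delta/4$. This proves part (a) with $C=4T/\delta$.

We turn to part (b), for which we set item exposures by prices. Let $e_n$ be the expected maximum of $n$ independent standard normal variables, so that $e_n\sim\sqrt{2\log n}$.

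**Lemma 4.** *Let $y\in\mathbb R^n$ be a centred Gaussian vector, and call each class of almost surely equal coordinates a block. Let $o\in(0,1)^n$ be constant on blocks, with integer sum $k$. There is a vector $\beta$, constant on blocks, such that the indicator $z$ of the $k$ largest entries of $y-\beta$ has the following properties.*

*(i) The vectors $\mathbb Ez$ and $o$ have the same sum over each block.*

*(ii) We have $\mathbb E\langle y,z\rangle\ge\mathbb E\langle y,z'\rangle$ for every random $z'\in[0,1]^n$ with sum $k$ and mean $o$.*

*(iii) If $o_j=1/n$ for all $j$ and $\operatorname{Var}(y_j-y_l)\ge2\sigma^2>0$ for all $j\ne l$, then $\mathbb E\langle y,z\rangle\ge\sigma e_n$.*

We may assume $\theta>0$, since the case $\theta=0$ follows by using $\delta/2$ for both $\theta$ and $\delta$. Take a nearly optimal pair in Eq. (4), move $F$ slightly towards $1$, and replace $B=\infty$ by a large integer. This gives a pair with $F>0$, $B<\infty$ and
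$$
\mathrm{Gini}(F)\le\varepsilon,\qquad \mathbb E[1/B]\le\theta+\delta/2,\qquad \mathbb E[F/\sqrt B]\ge\Gamma(\theta,\varepsilon)-\delta/2.
$$
Let its values be $(F_a,B_a)$, with probabilities $\pi_a>0$, and put $B_*=\max_aB_a$. These numbers do not depend on $m$.

**Bundles.** Set
$$
k_a=\lfloor K\pi_aF_a/B_a\rfloor,\qquad N_a=\lfloor\pi_a(m-K)/(k_aB_a)\rfloor=m^{1-o(1)}.
$$
For each $a$, form $k_a$ groups, each containing $N_a$ bundles of $B_a$ consecutive items. All bundles are disjoint. Between $K$ and $2K$ items remain, and each becomes a bundle on its own. There are at most $m\,\mathbb E[1/B]+2K\le(\theta+\delta)m$ bundles.

**A comparison policy.** In each group, apply Lemma 4(iii) to the bundle sums $\sum_{j\in S}g_j$, with $\sigma^2=B_a(1-2B_ac)$. This selects a uniformly distributed bundle whose expected sum is at least $(1-o(1))\sqrt{B_a}\,\tau$. Let $z^0$ show the selected bundles and fill the remaining $O(1)$ slots with fixed leftover items. Then
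$$
Q(z^0)\ge\frac1K\sum_ak_a\sqrt{B_a}-o(1)=\mathbb E[F/\sqrt B]-o(1).
$$
A fraction $\pi_a+o(1)$ of the items belongs to groups of type $a$. Each has exposure $1/N_a=(1+o(1))KF_a/m$, and the leftover items have total exposure $O(1)$. The Gini index of $z^0$ therefore tends to $\mathrm{Gini}(F)$.

The policy $z^1=(1-1/K)z^0+\mathbf 1/m$ satisfies the same two estimates. Its exposure $o=\mathbb E_\mu z^1$ lies in $(0,1)^m$.

**The MF model.** Obtain $\overline{\mathbf V}$ by replacing each $v_j$ with the mean $\bar v_j$ of its bundle. Different bundles have different means, because any $2B_*$ rows of $\mathbf V$ are linearly independent once $2B_*c<1$.

Apply Lemma 4 to $y=\overline{\mathbf V}x$ and $o$, breaking ties by item index. The resulting $z$ is the top-$K$ policy for the user factors $(x,1)$ and the item factors $(\bar v_j,-\beta_j)$.

Every list splits at most one bundle, so $|\langle(\mathbf V-\overline{\mathbf V})x,z\rangle|\le2B_*\max_j|g_j|$. Since $z^1$ is constant on bundles, Lemma 4(ii) gives $Q(z)\ge Q(z^1)-O(1/K)$.

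Let $\phi(x)$ list the number of items that $z(x)$ takes from each bundle. For any twin $\nu$, averaging $\mathbb E_\nu z$ within bundles gives $o$, by Lemma 4(i). This averaging moves each list by at most $B_*$ in the $\ell_1$ norm. Hence
$$
\overline G(z,\phi)\le\mathrm{Gini}(o)+B_*/K\le\varepsilon+o(1).\qquad\square
$$

Combining Theorem 1 with Eq. (2) and the bound $\Gamma(\theta,\varepsilon)\le\varepsilon+\sqrt\theta$ gives the following consequence.

**Corollary.** *Suppose that Assumption A holds. Fix $0\le\varepsilon<q\le1$ and $0\le\theta<(q-\varepsilon)^2$. Let $\widehat{\mathbf V}$ have at most $\theta m$ columns, and let $\lambda\ge0$ be arbitrary. For large $m$, if the exact solution of Eq. (1) has quality at least $q$ on $\mu$, then there is a population $\nu$ with $\mathrm{KL}(\nu\|\mu)=O(K)$ on which the exact solution has Gini index greater than $\varepsilon$.*

The unfair twin is a small perturbation of $\mu$. Talagrand's coupling moves users by $O(\sqrt K)$ in root mean square, while a typical taste has norm about $\sqrt d$.

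Fairness also remains nearly free on the twin. Section 3.4 gives a policy with Gini index $o(1)$ and quality $1-o(1)$ on $\mu$. Serving each user of the twin the list of a coupled user of $\mu$ preserves the exposure and loses only $O(D\sqrt K)=o(K\tau)$ in utility.

### 3.4 Analysis of Stochastic Rankings

We now allow lists to be drawn at random, using randomness that is independent of the population.

**Theorem 2.** *Suppose that Assumption A holds and $d=m^{o(1)}$. Let $p\le m$ satisfy $\log p/\log m\to\kappa\in(0,1]$, and fix $\varepsilon\in(0,1]$. Over all policies and all statistics of length $p$,*
$$
\sup\{Q(z):\overline G(z,\phi)\le\varepsilon\}\ \longrightarrow\ \varepsilon+(1-\varepsilon)\sqrt\kappa.
$$

*Proof of Theorem 2.* The upper bound follows from the next lemma by letting $m\to\infty$ and then $\delta\to0$.

**Lemma 5.** *For $\delta\in(0,1)$, put $t=\sqrt{2\log((p+2)/\delta^2)}$ and $\rho=\min\{1,t/\tau\}$. Every policy and every statistic of length $p$ satisfy*
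$$
Q(z)\le\rho+(1-\rho)\big(\overline G(z,\phi)+2\delta\big)+\frac1{K\tau^2}.
$$

For the lower bound, take $M\ge K$ disjoint groups of $N$ items. For each user, select one item from each group by Lemma 4(iii), and show $K$ of the $M$ selected items uniformly at random. Under $\mu$, this policy $z^0$ satisfies
$$
\mathrm{Gini}(\mathbb E_\mu z^0)=1-MN/m,\qquad Q(z^0)\ge\sqrt{1-c}\;e_N/\tau.
$$
The choice $M=K$ and $N=\lfloor m/K\rfloor$ gives Gini index $o(1)$ and quality $1-o(1)$. Thus the unconstrained top-$K$ policy $z^*$ also has quality $1-o(1)$.

Every value of $z^0$ has Euclidean norm $K/\sqrt M$. The value is determined by the signs of at most $m^2$ affine functions of $x$, so there are at most $(2m^2+1)^d$ values.

We use the following form of the Carl–Pajor bound ([17]; it also follows from [19, Theorem 9.4.2]). *For $n\ge2$ vectors in $\mathbb R^m$ of norm at most $R$, there is $\mathbf W\in\mathbb R^{p\times m}$ such that any two points of their convex hull with the same image under $\mathbf W$ are at distance $O(R\sqrt{\log n/p})$.*

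Take $\phi=\mathbf Wz^0$. The Lipschitz property of the Gini index and the inequality $\|\cdot\|_1\le\sqrt m\|\cdot\|_2$ give
$$
\overline G(z^0,\phi)\le1-\frac{MN}m+O\bigg(\sqrt{\frac{md\log m}{Mp}}\bigg).\tag{7}
$$
Now choose $N=\lfloor p/(Kd\log^2m)\rfloor=m^{\kappa+o(1)}$ and $M=\lfloor m/N\rfloor\ge K$. Then $\overline G(z^0,\phi)\to0$ and $Q(z^0)\ge\sqrt\kappa-o(1)$.

Finally, put $z=(1-w)z^0+wz^*$ with $w=\varepsilon-\overline G(z^0,\phi)$. Convexity gives $\overline G(z,\phi)\le\varepsilon$, and linearity of $Q$ gives the claimed quality. $\square$

The two theorems separate sharply. Take $p=\lfloor m/\log m\rfloor$ and $\varepsilon=0.1$. Deterministic lists retain at most $10\%$ of the optimal quality in the limit, whereas stochastic lists retain all of it.

Eq. (7) also shows that the condition on $D$ cannot be removed from Theorem 1(a). For $M=K$, the policy $z^0$ is deterministic. If $d\log m=o(K)$, it has quality $1-o(1)$ and certified Gini index $o(1)$ for some $p=o(m)$.

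All lemmas are proved in the Appendix.

## 4 Conclusion

We determined how long the coupling variable of a separable recommender must be to guarantee fair exposure in a Gaussian latent factor model. With deterministic lists, quality $q$ and Gini index $\varepsilon<q$ require about $(q-\varepsilon)^2m$ averages or more, and bundled MF models attain the optimal trade-off. With stochastic lists, $m^{q^2+o(1)}$ averages give quality $q-o(1)$ at a vanishing Gini index.

These results are asymptotic, and the error terms decay slowly. They concern guarantees, so they are consistent with the improvements that fiADMM achieves on particular datasets. They bound the length of the coupling variable, and not the running time. Position-weighted exposure and the intermediate regime $d\asymp K$ remain open.

## Appendix A: Proofs for Theorems 1 and 2

### A.1 Proof of Lemma 1

Monotonicity for $\theta>0$ and the bound $\Gamma\le1$ are immediate. The function $\psi$ is concave and nondecreasing, so $\mathbb EB^{-1/2}=\mathbb E\psi(1/B)\le\psi(\theta)$. Equality is attained by a law on at most two consecutive integers. Eq. (3) with $S=\{F>1\}$ gives $\mathbb E(F-1)_+\le\varepsilon$. Together these give $\Gamma\le\varepsilon+\psi(\theta)$.

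For the lower bound, take an event $S$ of small probability $a$ and put $F=1-\varepsilon+\varepsilon1_S/a$. Its Gini index is $\varepsilon(1-a)$. Let $B=1$ on $S$. Off $S$, use the optimal law for the budget $\theta-a$. As $a\to0$, the objective tends to $\varepsilon+(1-\varepsilon)\psi(\theta)$.

These two bounds give continuity where $\theta=0$ or $\varepsilon=0$, and extend monotonicity to $\theta=0$. For $t\in(0,1]$, replace $F$ by $tF+1-t$, and independently replace $B$ by $\infty$ with probability $1-t$. This shows $\Gamma(t\theta,t\varepsilon)\ge t^2\Gamma(\theta,\varepsilon)$, which with monotonicity gives continuity elsewhere.

The last claim is clear for $\theta=0$ and for $\theta\ge1$. Otherwise, if $\theta+\varepsilon\ge1$, take $\Pr(S)=\theta$ and $F=1_S/\theta$, with $B=1$ on $S$ and $B=\infty$ off $S$. This pair is feasible and has objective $1$. Conversely, Eq. (3) gives $\mathbb E[F1_{\{B=1\}}]\le\theta+\varepsilon$ for every feasible pair. Hence $\Gamma\le1-(1-2^{-1/2})(1-\theta-\varepsilon)$. $\square$

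### A.2 Proof of Lemma 2

Fix an integer $n\ge4TKm$ and put $\gamma=\sqrt{T/n}$. We construct random populations $\nu_0=\mu,\nu_1,\dots,\nu_n$. Write $o^k=\mathbb E_{\nu_k}z$.

Call item $j$ *heavy* at step $k$ if $o^k_j\ge K/(\eta m)$. At most $\eta m$ items are heavy. Let $\mathcal F_k$ consist of the constant $1$, the coordinates of $\phi$, and the functions $z_j$ for heavy $j$. Let $\Pi_k$ be the orthogonal projection onto
$$
\operatorname{span}\{\mathbb E_{\nu_k}[fz]:f\in\mathcal F_k\}.
$$
Its rank is at most $p+1+\eta m$. Draw a fresh uniform vector $\sigma_k\in\{\pm1\}^m$, and set
$$
\xi_k=(\mathbf I-\Pi_k)\sigma_k,\qquad d\nu_{k+1}=(1+\gamma\langle z,\xi_k\rangle)\,d\nu_k.
$$

The multiplier lies in $[1/2,3/2]$, because $|\langle z,\xi_k\rangle|\le\sqrt{Km}$. For $f\in\mathcal F_k$, the integral of $f$ changes by $\gamma\langle\mathbb E_{\nu_k}[fz],\xi_k\rangle=0$. Thus every $\nu_k$ is a probability measure and a twin. Since $\xi_k$ has conditional mean zero, $(\nu_k)$ is a martingale and $\mathbf E\nu_k=\mu$.

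Put $\Sigma_k=\mathbb E_{\nu_k}zz^\top$ and
$$
r_k=\mathbb E_{\nu_k}\|z-\Pi_kz\|_2^2=\operatorname{tr}\big(\Sigma_k(\mathbf I-\Pi_k)\big)\le K.
$$

**Entropy.** We have
$$
\mathrm{KL}(\nu_{k+1}\|\mu)=\mathrm{KL}(\nu_{k+1}\|\nu_k)+\mathbb E_{\nu_{k+1}}\log\frac{d\nu_k}{d\mu}.
$$
The second term has conditional mean $\mathrm{KL}(\nu_k\|\mu)$. The first is at most the $\chi^2$ divergence $\gamma^2\mathbb E_{\nu_k}\langle z,\xi_k\rangle^2$, whose conditional mean is $\gamma^2r_k$. Hence $\mathbf E\,\mathrm{KL}(\nu_k\|\mu)\le TK$ for all $k\le n$.

**Distance to the subspace.** Since $o^{k+1}-o^k=\gamma\Sigma_k\xi_k$, orthogonality of martingale increments and the Cauchy–Schwarz inequality give
$$
\mathbf E\|o^n-o^0\|_2^2=\gamma^2\sum_{k<n}\mathbf E\|\Sigma_k(\mathbf I-\Pi_k)\|_F^2\ge\frac Tm\min_{k<n}(\mathbf Er_k)^2.
$$
Once an item is heavy, its exposure never changes. Any other exposure grows by a factor of at most $3/2$ in one step. Each coordinate is therefore either constant throughout or confined to $[0,3K/(2\eta m)]$. Consequently,
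$$
\|o^n-o^0\|_2^2\le\|o^n-o^0\|_\infty\|o^n-o^0\|_1\le\frac{3K^2}{\eta m}.
$$
Some nonrandom index $k<n$ thus satisfies $\mathbf Er_k\le K\sqrt{3/(\eta T)}$. Take $(\nu,\Pi)=(\nu_k,\Pi_k)$. $\square$

### A.3 Proof of Lemma 3

Join distinct items $j,l$ by an edge when $|\Pi_{jl}|>\eta/K$. Since $\sum_l\Pi_{jl}^2=\Pi_{jj}\le1$, every degree is at most $K^2/\eta^2$. Fix a set $A$ of $K$ items, put $z=1_A$, and consider the connected components of the subgraph induced by $A$.

**Component sizes.** Let $j$ lie in the component $\mathcal C$, and suppose that $|(z-\Pi z)_j|\le\eta$. The items of $A\setminus\mathcal C$ contribute at most $\eta$ to $(\Pi z)_j$. Hence
$$
1-2\eta\le\sum_{l\in\mathcal C}\Pi_{jl}\le\sqrt{|\mathcal C|\,\Pi_{jj}}.
$$
As $|\mathcal C|$ is an integer, $|\mathcal C|\ge b_j$. At most $\|z-\Pi z\|_2^2/\eta^2$ items violate the supposition. Summing $|\mathcal C|^{-1/2}$ over the items of $A$ gives
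$$
\sum_{\mathcal C}\sqrt{|\mathcal C|}\le H_\Pi(z).\tag{8}
$$

**Pieces.** Put $r=\lceil\eta^{-2}\rceil$. Call a nonempty set of at most $r$ items a *piece* if it can be ordered so that consecutive items are at graph distance at most three. The number of pieces in the whole graph is at most
$$
n=m(1+K^2/\eta^2)^{3r}=m^{1+o(1)}.
$$
By the theorem of Sekanina and Karaganis [20], *the vertices of any finite connected graph can be ordered so that consecutive vertices are at distance at most three.* Cut such an ordering of each component into pieces of size $r$ and at most one smaller piece. By Eq. (8), this partitions $A$ into pieces $S$ with
$$
\sum_S\sqrt{|S|}\le\sum_{\mathcal C}\Big(\sqrt{|\mathcal C|}+\frac{|\mathcal C|}{\sqrt r}\Big)\le H_\Pi(z)+\eta K.
$$

**Gaussian estimate.** Let $Z$ be the maximum of $|S|^{-1/2}\sum_{j\in S}g_j$ over all pieces of the graph. Then
$$
\sum_{j\in A}g_j\le\tau\sum_S\sqrt{|S|}+K(Z-\tau)_+.
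$$
Since $Z$ does not depend on $A$, we obtain $Y_\Pi\le\eta K\tau+K(Z-\tau)_+$.

Each variable in the maximum defining $Z$ has variance at most $\sigma^2=1+rc=1+o(1)$. A centred Gaussian $y$ of variance at most $\sigma^2$ satisfies
$$
\mathbb E(y-t)_+\le(\sigma^2/t)\,e^{-t^2/(2\sigma^2)}\qquad(t>0).\tag{9}
$$
Take $t=\sigma\sqrt{2\log n}=(1+o(1))\tau$ and sum Eq. (9) over the pieces. This yields $\mathbb E_\mu(Z-\tau)_+\le t-\tau+\sigma^2/t=o(\tau)$. None of these estimates depends on $\Pi$. $\square$

### A.4 Proof of Lemma 4

On vectors $\beta$ that are constant on blocks, define the convex function
$$
\Psi(\beta)=\mathbb E\max_{|A|=k}\sum_{j\in A}(y_j-\beta_j)+\langle\beta,o\rangle.
$$
It is unchanged when a constant is added to all coordinates. Jensen's inequality gives $\Psi(\beta)\ge\max_A\langle\beta,o-1_A\rangle$. The right-hand side is positively homogeneous. It is positive for nonconstant $\beta$, because $o$ lies in the relative interior of the convex hull of the vectors $1_A$. Hence $\Psi$ has a minimiser $\beta$.

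Different blocks tie with probability zero. By dominated convergence, the derivative of $\Psi$ with respect to the price of block $S$ is $\sum_{j\in S}(o_j-\mathbb Ez_j)$. It vanishes at the minimiser. This proves (i) and gives $\Psi(\beta)=\mathbb E\langle y,z\rangle$.

Taking expectations in $\langle y-\beta,z\rangle\ge\langle y-\beta,z'\rangle$ proves (ii).

For (iii), we use the Sudakov–Fernique inequality with means [21]: *if Gaussian vectors $X,X'$ have the same mean and $\operatorname{Var}(X_j-X_l)\ge\operatorname{Var}(X'_j-X'_l)$ for all $j,l$, then $\mathbb E\max_jX_j\ge\mathbb E\max_jX'_j$.* With $\xi\sim\mathcal N(0,\mathbf I_n)$, it gives
$$
\Psi(\beta)\ge\mathbb E\max_j(\sigma\xi_j-\beta_j)+\frac1n\sum_j\beta_j.
$$
The right-hand side is convex and symmetric in $\beta$. It is therefore smallest at constant vectors, where it equals $\sigma e_n$. $\square$

### A.5 Proof of Lemma 5

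If $t\ge\tau$, the claim follows from $Q\le1$. Otherwise, put
$$
S(x)=\{j:g_j>t\},\qquad \alpha=\frac1K\,\mathbb E_\mu\sum_{j\in S(x)}z_j(x).
$$
We have $g_j\le t+(\tau-t)1_{\{g_j>t\}}+(g_j-\tau)_+$. Together with Eq. (9), this gives
$$
Q(z)\le\rho+(1-\rho)\alpha+\frac1{K\tau^2}.
$$

It remains to show that $\alpha\le\overline G(z,\phi)+2\delta$. Call $x$ *typical* if $|S(x)|\le\delta m/(p+2)$. Since $\mathbb E_\mu|S(x)|\le me^{-t^2/2}=\delta^2m/(p+2)$, the atypical users have mass at most $\delta$. Let $f(x)=K^{-1}\sum_{j\in S(x)}z_j(x)$ for typical $x$, and $f(x)=0$ otherwise. Then $\mathbb E_\mu f\ge\alpha-\delta$.

Richter's theorem, applied to $(\phi,f)$, gives a twin $\nu$ with at most $p+2$ atoms and $\mathbb E_\nu f=\mathbb E_\mu f$. The union of the sets $S(x)$ over its typical atoms has at most $\delta m$ items. Under $\nu$, it receives at least a share $\alpha-\delta$ of all exposure. By Eq. (3), $\mathrm{Gini}(\mathbb E_\nu z)\ge\alpha-2\delta$. $\square$
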